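\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\eps{\varepsilon}

\title{\bf How Many Measurements Does an Exact Penalty Need?\\
A Sharp Threshold for Binary Recovery\\ with Designed Matrices and Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
\noindent We determine how many noiseless linear measurements are needed for a binary signal of length $n$ to be the only local minimizer of the piecewise cubic penalty model of Li and Zhou. When the matrix and the loss may be designed, and almost all signals must be recovered, the threshold is $(1+o(1))n/\log_2 n$. Below it, every real matrix, every continuous loss minimized at zero and every penalty parameter give exponentially many local minimizers for almost all signals. Above it, a suitable nonconvex loss leaves only the signal. A convex loss and an integer matrix with polynomially bounded entries do the same with $4n/\log_2 n$ measurements, whereas the box relaxation needs about $n/2$ for every matrix. Both losses are nonsmooth and tailored to the penalty. For least squares with bounded columns and a fixed penalty parameter, linearly many measurements are necessary. For Gaussian matrices and a small parameter, $\delta_0n$ suffice with high probability, for a constant $\delta_0$ slightly below $1/2$, and the proximal iteration then reaches the signal from any starting point in $O(\log n)$ steps.

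\vspace{0.3cm}
\noindent\textbf{Keywords}: binary integer programming, exact penalty, piecewise cubic function, spurious local minimizers, number of measurements, finite termination
\end{abstract}

\section{Introduction}
A basic binary integer program is the recovery of a signal $x^*\in\{0,1\}^n$ from $b=Ax^*$, where $A\in\R^{m\times n}$. Li and Zhou \cite{LZ} approach it through the penalty model
\begin{equation}\label{P}\tag{P}
\min_{x\in\B}~F(x):=\ell(Ax-b)+\lambda p(x),\qquad p(x):=\sum_{j}g(x_j),
\end{equation}
where $\B:=[0,1]^n$, $\lambda>0$, and $g$ is the piecewise cubic function
\[
g(a):=\min\{1-(1-a)^3,\ 1-a^3\}.
\]
Throughout, a \emph{loss} is a continuous function $\ell:\R^m\to[0,\infty)$ with $\ell(0)=0$. The experiments in \cite{LZ} use $\ell=\frac12\|\cdot\|_q^q$.

The theory in \cite{LZ} shows that local minimizers are binary when $\lambda$ is large. This does not explain recovery, because for large $\lambda$ all $2^n$ binary points are local minimizers. We call \eqref{P} \emph{benign for $x^*$} if $x^*$ is its only local minimizer, strict or not. We ask how small $m$ can be if one choice of $(A,\ell,\lambda)$ is to be benign for almost all signals.

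\subsection{Related work}
The box relaxation looks for $x\in\B$ with $Ax=b$. By Gordan's alternative, $x^*$ is its only solution exactly when some vector $A^\top u$ has the strict sign pattern $2x^*-\mathbf 1$. At most $2\sum_{i<m}\binom{n-1}{i}$ patterns occur \cite{Cover}. Hence every matrix needs $(1/2-o(1))n$ rows to recover most signals in this way, and Gaussian matrices attain this bound \cite{DT,MR}. For Gaussian matrices, barriers for general symmetric convex penalties are proved in \cite{CM}.

Other decoders do better. In coin weighing, $(2+o(1))n/\log_2n$ zero-one measurements are necessary and sufficient \cite{ER,Lind}. Message passing works slightly below $n/2$ for Gaussian matrices \cite{JGMS}, and gives vanishing mean squared error at any positive rate $m/n$ for spatially coupled ones \cite{DJM}. These results do not concern local minimizers of a penalty model.

Concave penalties for binary variables go back to \cite{Rag}; recent ones appear in \cite{WG,ZLZL,LZ}. Their exactness theorems compare the continuous problem with the binary one and do not exclude wrong binary local minimizers. The closest negative result we know is \cite{ZWJ}, which constructs a design on which separable regularizers for sparse regression have bad local minimizers. Our lower bound applies to every design. Table \ref{tab} gives a summary.

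\begin{table}[h]
\centering
\caption{Measurements needed for almost all signals. The last five rows concern benignity of \eqref{P}.}\label{tab}
\begin{tabular}{llll}\hline
Model & Matrix & Measurements & Reference\\\hline
Box relaxation & any & $\ge(1/2-o(1))n$ & \cite{Cover}\\
Any loss & any & $\ge(1-o(1))n/\log_2n$ & Corollary \ref{cor:lower}\\
Designed nonconvex loss & designed & $\le(1+o(1))n/\log_2n$ & Theorem \ref{thm:sharp}\\
Designed convex loss & designed, integer & $\le4n/\log_2n$ & Theorem \ref{thm:convex}\\
Least squares, fixed $\lambda$ & bounded columns & $\Omega(n)$ & Corollary \ref{cor:lower}\\
Least squares, small $\lambda$ & Gaussian & $\le\lceil\delta_0n\rceil$, $\delta_0<1/2$ & Theorem \ref{thm:gauss}\\\hline
\end{tabular}
\end{table}

\subsection{Contribution and organization}
\textit{1) A lower bound for every matrix and every loss.} One real measurement can determine a binary signal, so counting gives no bound for real matrices. Nevertheless, with $m\le(1-\eps)n/\log_2n$, model \eqref{P} has exponentially many local minimizers for almost all signals. For smooth losses the bound rises to $\Omega(n)$ when the coordinatewise curvature is at most a constant times $\lambda$.

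\textit{2) Matching constructions.} A designed nonconvex loss attains the bound, including its constant. A designed convex loss attains it within a factor of four, with a matrix whose entries have $O(\log n)$ bits. Thus the penalty model can use fewer measurements than the box relaxation by a factor of order $\log n$, and by no more. Both losses are nonsmooth. We do not decide whether least squares admits a benign design with $o(n)$ rows.

\textit{3) A recovery guarantee for the algorithm of \cite{LZ}.} For Gaussian least squares with small $\lambda$, the signal is with high probability the only P-stationary point, even slightly below $m=n/2$. With $\lambda$ held fixed, the algorithm reaches it in $O(\log n)$ steps.

Sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:alg} prove these results in this order.

\subsection{Preliminaries}
We write $[n]:=\{1,\dots,n\}$, $a_+:=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{Ent}$ for the binary entropy in bits. The error of a point $x$ is $c:=x-x^*$. A coordinate is \emph{fractional} if it lies in $(0,1)$. Let $g'_\pm$ be the one-sided derivatives of $g$, and put
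\[
\psi(a):=a\,g'_-(a)=\begin{cases}3a(1-a)^2,&0\le a\le1/2,\\-3a^3,&1/2<a\le1.\end{cases}
\]

\begin{lemma}\label{lem:g} The following hold on $[0,1]$.
\begin{itemize}[leftmargin=18pt]
\item[1)] $g(a)=g(1-a)\le3a$ and $g(1/2)=7/8$. On $[0,1/2]$ the slopes of $g$ lie in $[3/4,3]$.
\item[2)] $g(a)+\frac32a^2$ is concave, so $g(a+\theta)+g(a-\theta)-2g(a)\le-3\theta^2$.
\item[3)] $\psi(a)\ge3a-\frac{15}2a^2$. On $[0,1/3]$, $\psi$ is increasing and $\psi(a)\ge\frac43a$.
\end{itemize}
\end{lemma}
\begin{proof}
The derivative of $g$ is $3(1-a)^2$ for $a<1/2$ and $-3a^2$ for $a>1/2$. It has slope at most $-3$ and jumps downward at $1/2$, which gives 1) and 2). For $a>1/2$, the first bound in 3) is equivalent to $(a-\frac12)(a-2)\le0$. The rest follows from the formula for $\psi$.
\end{proof}

The lower bound $3$ stated in \cite{LZ} for the slopes should read $3/4$; we do not use the theorems that depend on it. Since $g(x_j)=g(|c_j|)$, the derivative of $p$ at $x$ in the direction $-c$ is $-\sum_j\psi(|c_j|)$.

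We rule out a local minimizer in one of two ways. Either some feasible direction has a negative one-sided derivative, or for some two-sided feasible direction $v$ the \emph{second difference} $F(x+\theta v)+F(x-\theta v)-2F(x)$ is negative for all small $\theta>0$.

We use three standard facts about an $m\times k$ matrix $G$ with independent $\mathcal N(0,1)$ entries. Let $T$ be a closed set of unit vectors, and $w(T):=\mathbb E\max_{u\in T}\langle\xi,u\rangle$ with $\xi\sim\mathcal N(0,I_k)$. For $t>0$, each of
\begin{equation}\label{gordon}
\|G\|\le\sqrt m+\sqrt k+t,\qquad \min_{u\in T}\|Gu\|\ge\sqrt{m-1}-w(T)-t
\end{equation}
fails with probability at most $e^{-t^2/2}$ \cite{Gordon}. For fixed $c\ne0$, the Chernoff bound for the chi-square law gives
\begin{equation}\label{smallball}
\mathbb P(\|Gc\|\le R)\le\left(\frac{\sqrt e\,R}{\sqrt m\,\|c\|}\right)^m.
\end{equation}

\section{A lower bound for every design}\label{sec:lower}
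The pigeonhole principle gives many signals with nearly equal measurements. We need more: a small perturbation of one signal, \emph{inside the box}, must reproduce the measurements of the other exactly. The next lemma provides this with no assumption on $A$.

\begin{lemma}\label{lem:classes}
For every $\eps>0$ there is $C_1$ with the following property. For all $A\in\R^{m\times n}$ and $\eta\in(0,1)$, the set $\{0,1\}^n$ has a partition into at most $2^{\eps n}(C_1/\eta)^m$ parts such that, whenever $y,y'$ lie in one part, some $x\in\B$ satisfies
\[
Ax=Ay',\qquad\|x-y\|_\infty\le\eta.
\]
\end{lemma}
\begin{proof}
If $m>n$, use singletons. Otherwise fix $\kappa\in(0,1/8)$ and let
\[
\varphi(a):=-\log(a+\kappa)-\log(1-a+\kappa).
\]
For binary $y$, let $\bar x=\bar x(y)$ minimize $\sum_j\varphi(x_j)$ over $\{x\in\B:Ax=Ay\}$. Put
\[
J_0:=\{j:\bar x_j<\kappa\},\qquad J_1:=\{j:\bar x_j>1-\kappa\},\qquad J:=[n]\setminus(J_0\cup J_1).
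\]
The \emph{type} of $y$ consists of $J_0$, $J_1$ and the restriction of $y$ to $J_0\cup J_1$. We first count the types.

The constraints are polyhedral, so $Ax=Ay$ has a multiplier $u\in\R^m$. As $\varphi'$ is strictly increasing,
\[
J_0=\{j:(A^\top u)_j<\varphi'(\kappa)\},\qquad J_1=\{j:(A^\top u)_j>\varphi'(1-\kappa)\}.
\]
Any $m+1$ columns of $A$ are linearly dependent, so as $u$ varies each of these set systems has VC dimension at most $m$. By Sauer's lemma \cite{Sauer} each has at most $(en/m)^m$ members.

The optimality condition $\sum_j\varphi'(\bar x_j)(y_j-\bar x_j)\ge0$ can be written as
\[
\sum_j\left(\frac{y_j+\kappa}{\bar x_j+\kappa}+\frac{1-y_j+\kappa}{1-\bar x_j+\kappa}\right)\le2n.
\]
An index $j\in J_0$ with $y_j=1$, or $j\in J_1$ with $y_j=0$, contributes at least $1/(2\kappa)$. So there are at most $4\kappa n$ such indices, and at most $(en/m)^{2m}2^{n\mathrm{Ent}(4\kappa)}$ types.

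Fix a type, and let $Z$ be the set of vectors $Av$ with $v$ supported on $J$ and $\|v\|_\infty\le1$. It is symmetric and convex, of dimension at most $m$. The vectors $Ay$ of this type lie in one translate of $\frac12Z$. By the volume bound, this translate is covered by at most $(3/(\eta\kappa))^m$ translates of $\frac{\eta\kappa}2Z$. Subdivide the type accordingly.

If $y,y'$ lie in the same part, then $A(y'-y)=\eta\kappa Av$ for some $v$ as above. By the definition of $J$, we have $\bar x(y)+\kappa v\in\B$. Therefore
\[
x:=(1-\eta)y+\eta\,(\bar x(y)+\kappa v)
\]
has the required properties. Finally, $(en/m)^m\le(e/\kappa)^me^{\kappa n}$. The bound on the number of parts follows on choosing $\kappa$ with $\mathrm{Ent}(4\kappa)+2\kappa\log_2e\le\eps$.
\end{proof}

Let $L$ be such that, for every signal, $f(x):=\ell(Ax-b)$ is differentiable and
\[
f(x+\theta e_j)\le f(x)+\theta\,\partial_jf(x)+\tfrac L2\theta^2\qquad\text{whenever }x,\ x+\theta e_j\in\B.
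\]
If no such number exists, let $L:=\infty$. For least squares, $L$ can be taken as the largest squared column norm of $A$. Define
\[
\Lambda:=\min\{n,\ \max\{2,L/\lambda\}\}.
\]

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1/3)$ there is $C$ with the following property. Let $n\ge2$, and let $A\in\R^{m\times n}$, the loss $\ell$ and $\lambda>0$ be arbitrary. For all but at most $2^{(1-\eps)n}$ signals, \eqref{P} has at least
\[
2^{(1-3\eps)n}(C\Lambda)^{-m}
\]
local minimizers.
\end{theorem}
\begin{proof}
Choose $\zeta\in(0,1/2)$ with $\mathrm{Ent}(\zeta)\le\eps$. Apply Lemma \ref{lem:classes} with $\eta=\zeta/(3\Lambda)$, and let $N$ be the number of parts. The parts of size less than $2^{(1-\eps)n}/N$ contain at most $2^{(1-\eps)n}$ signals in total. Let $x^*$ lie in any other part $Y$.

For binary $y$, let $V(y)\ge0$ be the minimum of $F$ over $Q_y:=\{x\in\B:\|x-y\|_\infty\le1/2\}$. Call $y$ \emph{terminal} if some minimizer over $Q_y$ has no coordinate equal to $1/2$. Such a minimizer is a local minimizer of \eqref{P}, and different terminal points give different ones. For $y\in Y$, the point supplied by Lemma \ref{lem:classes} with $y'=x^*$ has zero loss, so
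\begin{equation}\label{Vsmall}
V(y)\le3\lambda\eta n=\lambda\zeta n/\Lambda.
\end{equation}

We claim that each $y\in Y$ is within Hamming distance $\zeta n$ of a terminal point. If $\Lambda=n$, then $V(y)<\lambda g(1/2)$ and $y$ itself is terminal. Otherwise $\Lambda\ge2$ and $L\le\lambda\Lambda$. Consider any nonterminal binary $y$ and a minimizer $x$ over $Q_y$ with $x_j=1/2$. By symmetry assume $y_j=0$. Optimality gives $\partial_jf(x)+\frac34\lambda\le0$. Also $g(\frac12+\theta)\le g(\frac12)-\frac34\theta$. With $\theta=1/\Lambda$,
\[
F(x+\theta e_j)-F(x)\le-\tfrac32\lambda\theta+\tfrac L2\theta^2\le-\lambda/\Lambda.
\]
Thus flipping $y_j$ lowers $V$ by at least $\lambda/\Lambda$. Starting in $Y$, this can happen at most $\zeta n$ times by \eqref{Vsmall}. This proves the claim.

A Hamming ball of radius $\zeta n$ has at most $2^{\eps n}$ points. Hence there are at least $2^{(1-2\eps)n}/N$ terminal points, and the theorem holds with $C=3C_1/\zeta$.
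\end{proof}

\begin{corollary}\label{cor:lower}
There is an absolute constant $c_0>0$ such that the following holds. Suppose that $m\le(1-\eps)n/\log_2n$ for a fixed $\eps\in(0,1)$, or that $m\le c_0n/\log_2\Lambda$. Then \eqref{P} has $2^{\Omega(n)}$ local minimizers for all but a fraction $2^{-\Omega(n)}$ of the signals.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:lower} with $\eps/4$ in the first case and with $1/6$ in the second.
\end{proof}

\section{Designs that attain the bound}\label{sec:upper}
In this section $\lambda=1$; any other value is obtained by scaling the loss. Both constructions combine two devices. The first cancels the penalty along the edges of the cube, so that very weak measurements can steer the descent. The second detects that the current point is wrong and switches the first one on.

\subsection{Cancellation and detection}
We work with $k$ coordinates, divided into consecutive \emph{blocks} of length $r$, the last possibly shorter. For $q\in[r]$, \emph{class} $q$ consists of the $q$-th coordinates of the blocks. With missing entries read as zero, define the linear measurements
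\[
s_q(c):=\sum_ic_{(i-1)r+q}\quad(q\in[r]),\qquad z_i(c):=\sum_{q=1}^r4^{-q}c_{(i-1)r+q}\quad(1\le i\le\lceil k/r\rceil).
\]
Let $\{s\}$ be the fractional part of $s$, let $\eta_q:=\frac3{5k}16^{-q}$, and put
\[
\phi_q(s):=\eta_q\{s\}(1-\{s\})-g(\{s\}),\qquad\Phi(c):=\sum_{q=1}^r\phi_q(s_q(c))+\frac1{2k}\|z(c)\|^2.
\]
Each $\phi_q$ is continuous on $\R$, and is convex on $[0,1]$ by Lemma \ref{lem:g}.

\begin{lemma}\label{lem:cancel}
Let $x^*\in\{0,1\}^k$. Let $E:\R^k\to\R$ have an $\omega$-Lipschitz gradient, with $\nabla E(0)=0$ and $\omega\le16^{-r}/(20k^{3/2})$. Then $p(x)+\Phi(c)+E(c)$ has no local minimizer other than $x^*$ over $[0,1]^k$. The same holds over $\{x\in[0,1]^k:0\le s_q(c)\le1\text{ for all }q\}$.
\end{lemma}
\begin{proof}
Suppose class $q$ has two fractional coordinates $j,j'$. The direction $e_j-e_{j'}$ preserves all class sums. Its second difference is at most $(-6+2\cdot16^{-q}/k+2\omega)\theta^2<0$.

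Suppose class $q$ has exactly one fractional coordinate $j$. Then $\{s_q\}=x_j$, so $\pm e_j$ is feasible in both settings, and
\begin{equation}\label{edge}
g(x_j)+\phi_q(s_q)=\eta_qx_j(1-x_j).
\end{equation}
The second difference along $e_j$ is at most $(-2\eta_q+16^{-q}/k+\omega)\theta^2<0$.

It remains to treat binary $x\ne x^*$. Let $q$ be the first class containing a coordinate $j$ with $c_j\ne0$. In the constrained setting, choose $j$ with $c_j=-1$ if $s_q=0$, and with $c_j=1$ if $s_q=1$. Such a coordinate exists, and the direction $-c_je_j$ is feasible. If $j$ lies in block $i$, then
\[
c_jz_i\ge4^{-q}-\sum_{q'>q}4^{-q'}\ge\tfrac23\,4^{-q}.
\]
By \eqref{edge}, the derivative in the direction $-c_je_j$ is at most
\[
\eta_q-\frac2{3k}16^{-q}+\omega\sqrt k\le-\frac{16^{-q}}{15k}+\frac{16^{-r}}{20k}<0.\qedhere
\]
\end{proof}

The function $\Phi$ is not a loss, since it is not minimized at zero. Repairing this takes most of the measurements, as Theorem \ref{thm:lower} predicts.

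\begin{lemma}\label{lem:detect}
Fix $a,\beta>0$, $\alpha\in(0,1)$ and $\gamma,\vartheta$ with $0<\vartheta<\min\{\frac12+\gamma,\ 1-\beta/a\}$. Let $\mathcal D\subseteq\{0,\pm1\}^k$ have at most $2^{\beta k}$ elements. Let $\mathcal C$ be the set of $c\in[-1,1]^k$ that differ from some member of $\mathcal D$ in at most $k^{1-\alpha}$ coordinates. Let $G$ be standard Gaussian with $m_0=\lceil ak/\log_2k\rceil$ rows and $k$ columns. With probability $1-2^{-\Omega(k)}$, we have $\|G\|\le3\sqrt k$ and
\[
\|Gc\|\ge k^\vartheta\qquad\text{for all }c\in\mathcal C\text{ with }\|c\|\ge k^\gamma.
\]
\end{lemma}
\begin{proof}
The norm bound follows from \eqref{gordon}. Round the exceptional coordinates of $c$ to multiples of $k^{-2}$. This changes $c$ by at most $k^{-3/2}$ and $Gc$ by at most $3/k$. So it suffices to prove $\|Gc\|>2k^\vartheta$ for the rounded vectors with $\|c\|\ge k^\gamma/2$. The exceptional coordinates and their values can be chosen in $2^{o(k)}$ ways.

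There are $2^{o(k)}$ rounded vectors with at most $k/\log_2k$ nonzero entries. By \eqref{smallball}, each fails with probability at most $k^{-(1/2+\gamma-\vartheta-o(1))m_0}=2^{-\Omega(k)}$.

There are at most $2^{(\beta+o(1))k}$ other rounded vectors, and they have norm $k^{1/2-o(1)}$. Each fails with probability at most $2^{-(a(1-\vartheta)-o(1))k}$. Since $a(1-\vartheta)>\beta$, a union bound completes the proof.
\end{proof}

\subsection{The sharp constant}
\begin{theorem}\label{thm:sharp}
For every $\eps>0$ and all large $n$, there are a matrix $A$ with at most $(1+\eps)n/\log_2n$ rows and a loss $\ell$ such that \eqref{P} is benign for all but a fraction $2^{-\Omega(n)}$ of the signals.
\end{theorem}
\begin{proof}
Take $k=n$, $r=\lceil(\log_2n)^2\rceil$, $a=1+\eps/2$, and $\alpha>0$ with $2\alpha<\min\{1/4,1-1/a\}$. For each $x^*$, apply Lemma \ref{lem:detect} with $\mathcal D=\{0,1\}^n-x^*$, $\beta=1$, $\gamma=-1/4$ and $\vartheta=2\alpha$. By averaging, one matrix $G$ satisfies its conclusion for all but a fraction $2^{-\Omega(n)}$ of the signals. Put $H:=n^{-\alpha}G$ and
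\[
Ac:=(Hc,\ s(c),\ z(c)),\qquad\ell(Ac):=\min\{\|Hc\|,\ r+\Phi(c)\}.
\]
Here and below, $\Phi$ is read as a function of the residual coordinates $s$ and $z$. The row count is as claimed. Since $\Phi>-r$, this formula defines a loss. Also $r+\Phi(c)\le3r$ on $[-1,1]^n$.

Let $x^*$ be one of the good signals, and let $x\ne x^*$ be a local minimizer. If the second term attains the minimum at $x$, then $x$ locally minimizes $p+\Phi$, contrary to Lemma \ref{lem:cancel}. So $\|Hc\|<3r$, and $x$ locally minimizes $\|Hc\|+p(x)$.

Let $d$ be the number of fractional coordinates. Moving each at unit speed towards a nearest endpoint has derivative at most $-\frac34d+3n^{1/2-\alpha}\sqrt d$. Hence $d\le16n^{1-2\alpha}\le n^{1-\alpha}$, and $c\in\mathcal C$. As $\|Hc\|<n^\alpha$, Lemma \ref{lem:detect} gives $\|c\|<n^{-1/4}$. Moving in the direction $-c$ then strictly decreases $p$ and does not increase $\|Hc\|$, a contradiction.
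\end{proof}

\subsection{A convex loss}
The preceding loss switches between two regimes by taking a minimum. A convex loss cannot do this. We let the penalty do the switching instead, using $o(n)$ coordinates of the signal.

\begin{theorem}\label{thm:convex}
For all large $n$, there are an integer matrix $A$, with at most $4n/\log_2n$ rows and entries bounded by $n^9$, and a convex loss $\ell$ such that \eqref{P} is benign for all but a fraction $n2^{-n^{0.01}}$ of the signals.
\end{theorem}
\begin{proof}
\textit{Step 1: the matrix.} Let $K:=\lceil n^{0.95}\rceil$. Reserve disjoint \emph{control groups} $I_0,\dots,I_K$, each of $\lceil n^{0.01}\rceil$ coordinates. We prove benignity for every signal with a zero in each group, which gives the stated fraction. The other $k=(1-o(1))n$ coordinates are the \emph{data}. In this proof, $c$ denotes the error on the data only. Put
\[
r:=\lceil4\log_2k\rceil,\qquad M:=3r+4,\qquad W:=8(M+3),\qquad m_1:=\lceil\sqrt k\rceil.
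\]

Apply Lemma \ref{lem:detect} with $\mathcal D=\{0,\pm1\}^k$, $\beta=\log_23$, $a=3.5$, $\alpha=1/4$, $\gamma=0.05$ and $\vartheta=0.54$. Let $H$ be $G/(4\sqrt k)$ with its entries rounded to multiples of $k^{-2}$. Then $\|H\|\le1$, and for $c\in[-1,1]^k$ with at most $k^{3/4}$ noninteger entries,
\begin{equation}\label{H}
\|Hc\|<k^{0.03}\quad\Longrightarrow\quad\|c\|<k^{0.05}.
\end{equation}
By Hoeffding's inequality there is an $m_1\times k$ matrix with entries $\pm m_1^{-1/2}$ whose distinct columns have inner products at most $k^{-0.2}$ in absolute value. Let $S$ be $k^{0.03}$ times this matrix. Then, for $c\in[-1,1]^k$,
\begin{equation}\label{S}
k^{0.03}\big(\|c\|_\infty-k^{-0.2}\|c\|_1\big)\le\|Sc\|\le2k^{0.93}.
\end{equation}
Let $D$ consist of the rows of $H$ and $S$. Then $\|Dc\|\le K$ on $[-1,1]^k$.

The matrix $A$ measures $s(c)$, $z(c)$, $Dc$ and each control coordinate. It has $(3.75+o(1))n/\log_2n$ rows. Scaling the rows makes them integral with entries at most $n^9$. This scaling can be absorbed into the loss, so we ignore it.

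\textit{Step 2: the loss.} Write $\rho_j:=x_j-x_j^*$ for the control residuals, and define
\[
t:=\sum_{j\in I_0}\rho_j,\qquad u_i:=\sum_{j\in I_i}\rho_j,\qquad U:=\sum_{i=1}^Ku_i,\qquad\sigma:=\sum_{i=1}^K(-1)^{i-1}u_i.
\]
Let $\mathcal P$ be the polytope of residual vectors, inside a cube containing $A[-1,1]^n$, that satisfy
\begin{equation}\label{constraints}
\rho_j\ge0,\qquad1\ge t\ge u_1\ge\dots\ge u_K\ge0,\qquad0\le s_q\le t\quad(q\in[r]).
\end{equation}
These constraints imply $0\le\sigma\le t$. Let $\nu:=\min\{1/(4K),\ 16^{-r}/(20k^{3/2}\|D\|^2)\}$. On $\mathcal P$, define
\[
\ell_0:=Mt+\Phi(c)-g(\sigma)+\tfrac12\big(\|Dc\|-Wt-U\big)_+^2+\tfrac\nu2U^2.
\]
As a function of the residual, $\ell_0$ is convex and Lipschitz, with constant $L_0$ say. It vanishes at zero, and $\ell_0\ge Mt-3rt-3t\ge0$. The intended behavior is that a wrong data vector forces $t$ up to $1$, where Lemma \ref{lem:cancel} applies, while the variables $u_i$ absorb $\|Dc\|$ at almost no cost.

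For a large number $M'\ge L_0$, let
\[
\ell(y):=\min_{\bar y\in\mathcal P}\{\ell_0(\bar y)+M'\|y-\bar y\|\}.
\]
This is a convex loss that equals $\ell_0$ on $\mathcal P$.

\textit{Step 3: reduction.} Let $x$ be a local minimizer, and suppose $y=A(x-x^*)\notin\mathcal P$. Let $\bar y$ attain the minimum above, and put $d:=\|y-\bar y\|>0$. Hoffman's theorem \cite{Hoffman} bounds the distance to a nonempty polyhedron by a constant times the violation of its inequalities. It gives $x'\in\B$ with $A(x'-x^*)\in\mathcal P$ and $\|x'-x\|\le\Gamma d$, where $\Gamma$ can be chosen independently of $x$, $x^*$ and $M'$. By convexity of $\ell$, the derivative of $F$ in the direction $x'-x$ is at most
\[
\big(L_0(1+\|A\|\Gamma)+3\sqrt n\,\Gamma-M'\big)d.
\]
We fix $M'$ so that this is negative. Hence \eqref{constraints} holds at $x$.

If two residuals in one control group were positive, both coordinates would be fractional. Transferring mass between them leaves $\ell_0$ unchanged and has a negative second difference. So each group has at most one positive residual. In each group select a coordinate with $x_j^*=0$, taking the one with positive residual if there is one, and freeze the others. Then $(c,t,u)$ locally minimizes
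\begin{equation}\label{reduced}
\sum_{j=1}^kg(|c_j|)+\Phi(c)+Mt+g(t)+\sum_{i=1}^Kg(u_i)-g(\sigma)+\tfrac12\big(\|Dc\|-Wt-U\big)_+^2+\tfrac\nu2U^2
\end{equation}
subject to \eqref{constraints} and the box constraints on the data.

\textit{Step 4: $t=1$ is impossible.} Suppose $t=1$. We first show that at most one $u_i$ is fractional. Otherwise let $i<j$ be the first and last fractional indices, and put $\sigma':=u_i-u_{i+1}+\dots\pm u_j$. Then $\sigma$ equals $\sigma'$ or $1-\sigma'$, so $g(\sigma)=g(\sigma')$. Raise $u_i$ and lower $u_j$ at unit speed. This is feasible and preserves $U$.

If $j-i$ is even, then $\sigma'$ is unchanged, and \eqref{reduced} strictly decreases because $g$ is strictly concave and $u_i\ge u_j$. If $j-i$ is odd, then $\sigma'\le u_i-u_j<\min\{u_i,1-u_j\}$, and the derivative is
\[
g'_+(u_i)+g'_+(1-u_j)-2g'_+(\sigma')<0.
\]
Both cases contradict local minimality.

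Hence $u$ lies on the path $u_i=\min\{1,(U-i+1)_+\}$, $U\in[0,K]$. Along this whole path, $\sum_ig(u_i)=g(\sigma)$. The remaining terms are strictly convex in $U$, and are minimized at
\[
U(c):=(\|Dc\|-W)_+/(1+\nu)\in[0,K].
\]
Thus $U=U(c)$. Since $U(\cdot)$ is continuous, $c$ locally minimizes $\sum_jg(|c_j|)+\Phi(c)+E(c)$ subject to the box and $0\le s_q\le1$, where
\[
E(c):=\frac\nu{2(1+\nu)}(\|Dc\|-W)_+^2.
\]
Half the squared distance to a ball has a $1$-Lipschitz gradient, so $\nabla E$ is $\nu\|D\|^2$-Lipschitz. Lemma \ref{lem:cancel} gives $c=0$, and hence $u=0$. Lowering $t$ is now feasible and has derivative $3-M<0$, a contradiction.

\textit{Step 5: $\|Dc\|=O(\log k)$.} We now have $t<1$. Put $\mu:=(\|Dc\|-Wt-U)_+$. Raising $t$ has derivative at most $M+3-W\mu$, so $\mu\le1/8$.

Let $j$ be the number of positive $u_i$, and suppose $j>2M$. If $u_{j-1}\le1/2$, lower $u_{j-1}$ and $u_j$ together. This preserves $\sigma$ and has derivative at most $-\frac32+2\mu<0$. If $u_{j-1}>1/2$, raise $t,u_1,\dots,u_{2M}$ together. This also preserves $\sigma$, and has derivative at most
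\[
M-\tfrac34(2M+1)+2M\nu K<0.
\]
Therefore $j\le2M$ and $\|Dc\|\le W+2M+1=O(\log k)$.

\textit{Step 6: $c=0$.} If more than $m_1+r$ data coordinates were fractional, they would support a unit vector $v$ with $Sv=0$ and $s(v)=0$. The second difference along $v$ would be at most
\[
\big(-3+\|z(v)\|^2/k+\|Hv\|^2\big)\theta^2\le-\theta^2.
\]
So there are at most $m_1+r\le k^{3/4}$ of them, and \eqref{H} gives $\|c\|<k^{0.05}$.

Suppose $c\ne0$. The direction $-c$, with $t$ and $u$ fixed, is feasible and does not increase $\|z\|$ or $\|Dc\|$. Its derivative is at most $-\sum_q\Delta_q$, where
\[
\Delta_q:=\sum_{j\text{ in class }q}\psi(|c_j|)-\psi(s_q)+\eta_qs_q(1-2s_q).
\]
If $\|c\|_1\ge k^{0.15}$, Lemma \ref{lem:g} gives $\sum_q\Delta_q\ge3k^{0.15}-\frac{15}2k^{0.1}-4r>0$.

Otherwise \eqref{S} and Step 5 give $\|c\|_\infty\le1/3$. Then $\Delta_q=0$ if $c$ vanishes on class $q$. For every other class, $\Delta_q>0$:
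\begin{itemize}[leftmargin=18pt]
\item If $s_q=0$, this is immediate.
\item If $0<s_q<1/2$, the last term is positive, and the sum is at least $\psi(s_q)$. Indeed, if some $|c_j|\ge s_q$, use the monotonicity of $\psi$ on $[0,1/3]$. If not, use $g'(|c_j|)\ge g'(s_q)>0$ and $\sum_j|c_j|\ge s_q$.
\item If $s_q\ge1/2$, then $\Delta_q\ge(\frac43-\frac34-\eta_q)s_q>0$.
\end{itemize}
In either case $-c$ is a descent direction. Hence $c=0$.

\textit{Step 7: $t=0$.} Now $(t,u)$ locally minimizes
\[
\Big[g(t)+\sum_ig(u_i)+\tfrac\nu2U^2+Mt\Big]-g(\sigma)
\]
over the simplex $1\ge t\ge u_1\ge\dots\ge u_K\ge0$. The bracket is strictly concave, since $\nu K<3$. The relative interior of a face of dimension at least two has a two-sided direction preserving $\sigma$, so it contains no local minimizer.

If $0<t<1$, the point therefore lies inside an edge $t=u_1=\dots=u_j$, $u_{j+1}=\dots=u_K=0$, with $0\le j\le K$. There $\sigma=0$ for even $j$ and $\sigma=t$ for odd $j$. The objective along the edge is $j'g(t)+Mt+\frac\nu2j^2t^2$ with $j'\ge\max\{j,1\}$, which is again strictly concave. Hence $t=0$, $u=0$ and $x=x^*$.
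\end{proof}

\begin{remark}
An integer matrix with entries bounded by $n^9$ takes at most $(2n^{10}+1)^m$ values on $\{0,1\}^n$. At this precision every decoder therefore needs $\Omega(n/\log n)$ rows, so Theorem \ref{thm:convex} is optimal in order among all decoders. The signal can be read directly from the base-four digits of $z$ and the control rows. The content of the two theorems is that the fixed, unweighted penalty $p$ creates no spurious local minimizer; they are not offered as practical decoders.
\end{remark}

\section{Algorithm and convergence}\label{sec:alg}
We return to the least squares setting of the experiments in \cite{LZ}. Let $A$ have independent $\mathcal N(0,1/m)$ entries, and let $f(x)=\frac12\|Ax-b\|^2$. We allow noise, so that $b=Ax^*+e$. The algorithm APPA of \cite{LZ} performs the steps
\begin{align}
&x^{k+1}\in\operatorname*{argmin}_{x\in\B}\Big\{\langle\nabla f(x^k),x\rangle+\frac1{2\tau_k}\|x-x^k\|^2+\lambda p(x)\Big\},\label{step}\\
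&F(x^{k+1})\le F(x^k)-\frac{\sigma_0}2\|x^{k+1}-x^k\|^2,\label{decrease}
\end{align}
where $\sigma_0>0$ is fixed and $\tau_k$ is found by backtracking. A fixed point of \eqref{step}, for some step size, is called \emph{P-stationary}. As in \cite{LW}, we test stationarity along the direction to the signal.

\begin{lemma}\label{lem:width}
There are absolute constants $\delta_0<1/2$ and $\gamma_0\in(0,1)$ with the following property. Fix $x^*$ and let $m\ge\delta_0n$. With probability $1-e^{-\Omega(n)}$, we have $\|A\|\le4$, and $\|Ac\|^2\ge\gamma_0\|c\|^2$ for all $c\in\B-x^*$ with $\|c\|_1\le3\|c\|^2$.
\end{lemma}
\begin{proof}
Changing signs of columns, we may take $x^*=0$. Then each nonzero $c$ in question has $c/\|c\|$ in
\[
T:=\{u\ge0:\ \|u\|=1,\ \|u\|_1\|u\|_\infty\le3\}.
\]
Let $\xi\sim\mathcal N(0,I_n)$ and $\hat\xi:=\xi_+/\|\xi_+\|$. By the law of large numbers, in probability,
\[
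\frac{\|\xi_+\|}{\sqrt n}\to\frac1{\sqrt2},\qquad\frac{\|\hat\xi\|_1}{\sqrt n}\to\frac1{\sqrt\pi},\qquad\sum_j\Big(\hat\xi_j-\frac{12}{\sqrt n}\Big)_+^2\to\mathbb E(\sqrt2\,\xi_1-12)_+^2>0.
\]
Each $u\in T$ has $\|u\|_1\le\sqrt n/4$ or $\|u\|_\infty\le12/\sqrt n$. So there is $c_1\in(0,1)$ such that, with probability tending to one, $\|u-\hat\xi\|\ge c_1$ for all $u\in T$. On this event, $\langle\xi,u\rangle\le\|\xi_+\|(1-c_1^2/2)$ on $T$. Since $\|\xi\|/\sqrt n$ is uniformly integrable, $\limsup w(T)^2/n<1/2$. Choose $\delta_0\in(1/4,1/2)$ above this limit superior, and apply \eqref{gordon} with $t$ a small multiple of $\sqrt n$.
\end{proof}

\begin{theorem}\label{thm:gauss}
Fix $x^*$ and let $m\ge\delta_0n$. With probability $1-e^{-\Omega(n)}$, the following hold for all $\lambda\in(0,\gamma_0/15]$ and all $e$ with $\|A^\top e\|_\infty\le\lambda/4$.
\begin{itemize}[leftmargin=18pt]
\item[1)] The signal $x^*$ is the only local minimizer and the only P-stationary point of \eqref{P}.
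\item[2)] Let $x^0\in\B$ be arbitrary, and let \eqref{step} and \eqref{decrease} hold with $\tau_k\ge\tau>0$. Then $x^k=x^*$ for all $k\ge C\lambda^{-1}\log(n/\lambda)$, where $C$ depends only on $\tau$ and $\sigma_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Work on the event of Lemma \ref{lem:width}. The derivative of $F$ at $x$ in the direction $-c$ is $-\Delta(x)$, where
\[
\Delta(x):=\|Ac\|^2-\langle A^\top e,c\rangle+\lambda\sum_j\psi(|c_j|).
\]
By Lemma \ref{lem:g}, $\sum_j\psi(|c_j|)\ge3\|c\|_1-\frac{15}2\|c\|^2$. If $\|c\|_1>3\|c\|^2$, this is at least $\frac12\|c\|_1$. Otherwise $\frac{15}2\lambda\|c\|^2\le\frac12\|Ac\|^2$. In both cases,
\begin{equation}\label{star}
\Delta(x)\ge Q(x):=\tfrac12\|Ac\|^2+\tfrac\lambda4\|c\|_1.
\end{equation}
Hence no $x\ne x^*$ is a local minimizer, and $x^*$ is the unique global minimizer.

Write $c^{k+1}:=x^{k+1}-x^*$. The objective in \eqref{step} has a nonnegative derivative at $x^{k+1}$ in the direction $-c^{k+1}$. Together with \eqref{star} and $\|A\|^2\le16$, this gives
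\begin{equation}\label{move}
Q(x^{k+1})\le\Delta(x^{k+1})\le(16+1/\tau_k)\,\|x^{k+1}-x^k\|\,\|c^{k+1}\|.
\end{equation}
So every fixed point equals $x^*$. Conversely, a step with $\tau_k\le1/16$ does not increase $F$, so it fixes $x^*$. This proves 1).

Let $h_k:=F(x^k)-F(x^*)\ge0$. Since $p(x)\le3\|c\|_1$, we have $h_k\le13Q(x^k)$ and $h_0\le12n$. Since $\|c\|_1\ge\max\{\|c\|,\|c\|^2\}$, we also have $Q^2/\|c\|^2\ge\max\{\lambda Q/4,\lambda^2/16\}$ for $c\ne0$. By \eqref{decrease} and \eqref{move}, whenever $x^{k+1}\ne x^*$,
\[
h_k-h_{k+1}\ge\frac{\sigma_0}{2(16+1/\tau)^2}\max\Big\{\frac{\lambda h_{k+1}}{52},\ \frac{\lambda^2}{16}\Big\}.
\]
The first term makes $h_k$ decay geometrically. The second keeps $h_k$ above a constant times $\lambda^2$. Both can hold for at most $C\lambda^{-1}\log(n/\lambda)$ steps. Once the iterates reach $x^*$, \eqref{decrease} keeps them there.
\end{proof}

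\begin{remark}
Backtracking keeps $\tau_k$ bounded below, because \eqref{decrease} holds whenever $\tau_k\le1/(16+\sigma_0)$. So part 2) applies to APPA if its initial $\lambda$ lies in the stated range and its first increase of $\lambda$ comes after the stated number of steps. For $m/n\to\delta\in(\delta_0,1/2)$ and $e=0$, APPA then reaches the signal, while the box relaxation has infinitely many solutions with high probability. The margin $1/2-\delta_0$ given by this proof is very small, and we have not optimized it.
\end{remark}

\section{Conclusion}
With the matrix and the loss free, the piecewise cubic model can be made benign for almost all binary signals from $(1+o(1))n/\log_2n$ measurements, and not from fewer. Requiring a convex loss costs at most a factor of four. For least squares with bounded columns and a fixed small penalty parameter, the answer is $\Theta(n)$, with a constant below that of the box relaxation. Three questions remain open: the best constant for convex losses, whether a convex loss can handle \emph{all} signals with $o(n)$ measurements, and whether least squares can reach $o(n)$ when $\lambda$ tends to zero with $n$.

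\end{document}
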